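# Limits of Privacy-Preserving Fusion With Redundant Sensors and Generic Quantization Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors can mask their measurements cheaply by sending quantized differences from a weighted, acknowledged reference. Huang, Liu and He established divergence of one particular eavesdropping filter under such a mechanism. We study how far this guarantee extends to an eavesdropper that knows the model, hears the acknowledgments, misses packets independently with probability $p$, and estimates optimally. Consider any observable linear Gaussian plant that stays detectable when any one sensor is removed. For all weights and almost all quantization steps, we prove that the eavesdropper's mean square error is bounded once $p$ is below a positive threshold. This can happen even when each stream alone is secret and every affine estimator diverges. For scalar sensors and almost all steps of order $\delta$, the threshold is $\delta^{2/(\nu-1)}$ up to logarithmic factors, where $\nu$ is the least number of sensors seeing a mode matched by the weights. This law is proved for $\nu=2,3$, and for every finite $\nu\ge2$ when the matched eigenvalues are integers. In a two-sensor example, every rational ratio of the steps gives secrecy for all $p>0$, while almost no pair of steps does.

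## I. Introduction

Wireless sensor networks usually observe each important mode of a plant more than once, so that fusion survives the loss of a sensor. An eavesdropper can fuse the same streams. It therefore matters whether a privacy-preserving mechanism (PPM) that protects each stream also protects their combination.

The state-secrecy codes of Tsiamis, Gatsis and Pappas [2], [3] subtract a weighted copy of the last acknowledged state. One packet received by the user and missed by the eavesdropper then makes the optimal eavesdropping error diverge on the unstable modes. These results concern one sensor and neglect quantization. Linear encryption for fusion is studied in [4]. For partially encrypted real-valued measurements, Hu *et al.* [5] prove that divergence is equivalent to undetectability.

Huang, Liu and He [1] combine an acknowledged reference with a probabilistic quantizer, giving every sensor its own weight and step. Their confidentiality theorem concerns an eavesdropper that runs the legitimate decoder and filter on what it intercepts. It leaves open whether a suitable design defeats every estimator.

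We show that the answer depends on the arithmetic of the steps. A missed packet leaves an ambiguity that lies on a lattice. To hide a mode permanently, all sensors seeing that mode must admit the same ambiguity, and generic lattices do not. The contributions are as follows.

1. We identify *matched modes* and an index $\nu$. A matched mode defeats every affine estimator. It defeats every estimator if the steps are commensurate with it, or if misses are frequent enough (Theorem 1).
2. If $\nu\ge2$, then for almost all steps the optimal eavesdropper has bounded mean square error (MSE) at all sufficiently small miss probabilities (Theorem 2). This covers vector packets, all observable plants and all real weights greater than one. With redundant sensors, no choice of weights avoids it (Corollary 1).
3. For scalar sensors and almost all steps, we determine the critical miss probability up to logarithmic factors when $\nu\in\{2,3\}$, or when $2\le\nu<\infty$ and the matched eigenvalues are integers (Corollary 2). In the integer case, a miss probability of order $1/\ln(1/\delta)$ already permits an error that is bounded in probability (Theorem 3).

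Several ideas are borrowed. The index $\nu$ is the security index of Chong and Kuijper [6], restricted to matched modes. A contrast between rational and generic gains is known for interference channels [7]. We also use Le Cam's two-point method [8], parameter averaging as for Bernoulli convolutions [9], and Gallager's fractional moments [10]. The main additional tool is Lemma 5, which controls cancellations among missed packets without any Diophantine assumption on the weights.

Section II states the problem, Section III proves the results, Section IV gives the example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{dist}$ is the corresponding distance, and $\mathbf 1_\Omega$ is an indicator. A quantity without a sensor index is stacked over the sensors. Its $i$-th *block* is the part belonging to sensor $i$.

## II. Problem Statement

### A. Multi-Sensor System and Channels

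Consider
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i=1,\dots,M,\tag{1}$$
where $y_{i,k}\in\mathbb R^{d_i}$, $d=\max_i d_i$, and $(A,C)$ is observable. The variables $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_{i,k}\sim\mathcal N(0,R_i)$ are independent, with $\bar P_0>0$, $Q\ge0$ and $R_i>0$.

The user receives packet $(i,k)$ if $\gamma_{i,k}=1$, and the eavesdropper intercepts it if $\gamma^e_{i,k}=1$. These bits are mutually independent and independent of the plant, with
$$\Pr\{\gamma_{i,k}=1\}=\bar\gamma_i\in(0,1],\qquad \Pr\{\gamma^e_{i,k}=0\}=p\in(0,1).$$

### B. Encoding-Based PPM

Sensor $i$ has a weight $a_i>1$ and a step $\delta_i>0$. After its scale parameter is absorbed into the steps, the PPM of [1] reads
$$z_{i,k}=\delta_i\left\lfloor\frac{y_{i,k}-r_{i,k}}{\delta_i}+U_{i,k}\right\rfloor,\qquad r_{i,k+1}=a_i(r_{i,k}+\gamma_{i,k}z_{i,k}),\tag{2}$$
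with $r_{i,0}=0$. The floor acts entrywise. The entries of $U_{i,k}$ are private, independent and uniform on $[0,1)$, which realizes the probabilistic quantizer. The reference $r_{i,k}$ is the last acknowledged decoded measurement, multiplied by $a_i$ once per elapsed step.

Put $D=\mathrm{diag}\{a_iI_{d_i}\}$ and $\Gamma_k=\mathrm{diag}\{\gamma_{i,k}I_{d_i}\}$. Then
$$z_k=Cx_k-r_k+\eta_k,\qquad r_{k+1}=D(r_k+\Gamma_kz_k),\tag{3}$$
where $\eta_k=v_k+e_k$, and each entry of the quantization error $e_{i,k}$ is at most $\delta_i$ in absolute value. The user decodes $r_{i,k}+z_{i,k}=y_{i,k}+e_{i,k}$ from each received packet. We study only the eavesdropper's side.

Write
$$\delta_i=\delta\theta_i,\qquad 0<\delta\le1/3,\qquad \theta\in\Theta=[1,B]^M,\qquad \Lambda=\ln(1/\delta)>1,$$
with $B>1$ fixed. Integrals over $\Theta$ use normalized Lebesgue measure. Positive constants $c$ and $K$ may change from line to line. They depend only on the model (1), the $a_i$, the $\bar\gamma_i$ and $B$. A constant $c'>0$ may depend on any parameter except time.

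### C. Problem

As in [2], the eavesdropper knows all parameters and hears the acknowledgments. Its information is
$$\mathcal I_k=\sigma\{\gamma_{i,t},\ \gamma^e_{i,t},\ \gamma^e_{i,t}z_{i,t}:\ i\le M,\ t\le k\}.$$
The criterion in [1] is divergence of the mean error. This cannot hold for all estimators, because the conditional mean is unbiased. We therefore use
$$J_k=\mathbb E\,\|x_k-\mathbb E[x_k\mid\mathcal I_k]\|^2 .$$
The eavesdropper can discard packets at random, so $J_k$ is nondecreasing in $p$. For the same reason, unequal miss probabilities can be compared with their minimum and maximum.

**Definition 1.** The *critical miss probability* $p^\star$ is the supremum of those $p$ for which $\sup_kJ_k<\infty$, with $p^\star=0$ if there is none.

Thus $p^\star=0$ means that the error is unbounded for every positive miss probability.

**Definition 2.** A *matched mode* is a real eigenpair $(\mu,\phi)$ of $A$, with $\|\phi\|=1$, such that $a_i=\mu$ for every $i$ in $I(\phi)=\{i:C_i\phi\ne0\}$. The index $\nu$ is the minimum of $|I(\phi)|$ over matched modes, with $\nu=\infty$ if there is none.

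Observability makes $I(\phi)$ nonempty, so every matched mode has $\mu>1$.

**Problem 1.** Determine when the PPM (2) achieves $p^\star=0$, and how large $p^\star$ is otherwise.

## III. Main Results

We first establish the secrecy provided by a matched mode. We then bound the eavesdropper's error from above by comparing two histories that produce the same intercepted data.

### A. Secrecy Provided by a Matched Mode

**Lemma 1.** Let $(\mu,\phi)$ be matched, let $h\ne0$, and choose $n_{i,t}\in\mathbb Z^{d_i}$ for $i\in I(\phi)$ and $t\ge0$. Define
$$g_{i,0}=\delta_in_{i,0}-hC_i\phi,\qquad g_{i,t}=\mu g_{i,t-1}+\delta_in_{i,t}.$$
Let $m_k$ count the nonzero $n_{i,t}$ with $t\le k$, and put $\underline\gamma=\min_i\bar\gamma_i$. Then
$$J_k\ge\frac{h^2}{8}\mu^{2k}(\underline\gamma p)^{m_k}\exp\Big(-Kh^2-K\sum_{i\in I(\phi)}\sum_{t\le k}\|g_{i,t}\|^2\Big).\tag{4}$$

*Proof.* With probability at least $(\underline\gamma p)^{m_k}$, the user receives and the eavesdropper misses all $m_k$ packets with $n_{i,t}\neq0$. Fix such channel outcomes, and fix $w$ and $U$.

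Shift $x_0$ by $h\phi$, and shift $v_{i,t}$ by $g_{i,t}$ for $i\in I(\phi)$. Then $x_t$ moves by $h\mu^t\phi$, and sensors outside $I(\phi)$ are unaffected. For $i\in I(\phi)$, the measurement $y_{i,t}$ moves by $\delta_i\sum_{j\le t}\mu^{t-j}n_{i,j}$. The quantizer commutes with shifts in $\delta_i\mathbb Z^{d_i}$. By induction, $r_{i,t}$ moves by $\delta_i\sum_{j<t}\mu^{t-j}n_{i,j}$ and $z_{i,t}$ moves by $\delta_in_{i,t}$. Hence the intercepted data do not change.

Let $f$ and $P$ be the density and covariance of $\xi=(x_0,v_0,\dots,v_k)$, and let $\sigma$ be the shift. For any estimator, the squared errors at $\xi$ and $\xi+\sigma$ sum to at least $h^2\mu^{2k}/2$. Its conditional MSE is therefore at least
$$\frac{h^2\mu^{2k}}4\int\min\{f(\xi),f(\xi+\sigma)\}\,d\xi .$$
By Cauchy–Schwarz, the integral is at least
$$\tfrac12\Big(\int\sqrt{f(\xi)f(\xi+\sigma)}\,d\xi\Big)^2=\tfrac12e^{-\sigma^\top P^{-1}\sigma/4}.$$
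Averaging gives (4). ∎

**Theorem 1.** Let $(\mu,\phi)$ be matched and $h\ne0$. Let $b$ count the sensors with $hC_i\phi\notin\delta_i\mathbb Z^{d_i}$.

(i) If $b=0$, then $J_k\ge c'\mu^{2k}$ for every $p>0$.

(ii) If $b\ge1$ and $p\ge K\delta^{2/b}$, then $J_k$ diverges exponentially.

(iii) For all steps and all $p>0$, every estimator that is affine in the intercepted packets has MSE at least $c'\mu^{2k}$. Its coefficients may depend on the channel outcomes.

*Proof.* If $hC_i\phi\in\delta_i\mathbb Z^{d_i}$, take $n_{i,0}=hC_i\phi/\delta_i$ and $n_{i,t}=0$ afterwards. Then $g_{i,t}=0$ for all $t$, and (4) proves (i).

For the other $b$ sensors, put $\ell=\lceil\log_\mu(1/\delta)\rceil$. At multiples of $\ell$, choose $n_{i,t}$ so that each entry of $g_{i,t}$ is at most $\delta_i$ in absolute value. At other times take $n_{i,t}=0$. Each period contributes at most $K\delta^2\mu^{2\ell}\le K$ to the double sum in (4). With $j=\lfloor k/\ell\rfloor$, we have $m_k\le M+bj$ and $\mu^{2k}\ge\delta^{-2j}$. Thus
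$$J_k\ge c'\big(p^b\delta^{-2}/K\big)^j,$$
which proves (ii).

If the quantizers are removed, the proof of Lemma 1 allows real $n_{i,t}$. The bound in (i) then holds without a lattice condition. Now restore the quantizers. Given $(x_0,w,v)$ and the channel outcomes, each $e_k$ has mean zero. By (3), the conditional mean of $z_k$ is the unquantized packet. Jensen's inequality shows that an affine estimator performs no better on quantized packets than on unquantized ones. This proves (iii). ∎

### B. Ambiguity Left to the Eavesdropper

Fix a monic polynomial $\chi(q)=\sum_{j=0}^L\chi_jq^j$ with $\chi(A)=0$ and $\chi(D)=0$. For $k\ge L$, let $\Omega_k$ be the event that the eavesdropper misses nothing at times $k-L,\dots,k-1$.

Fix $k\ge L$. Draw a second copy of $(x_0,w,v,U)$ from its conditional law given $\mathcal I_{k-1}$, conditionally independently of the first. Run it through the same channel outcomes. The two copies produce the same intercepted packets before time $k$.

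Write $\Delta$ for the difference between the copies, with all differences zero at negative times. Then
$$\Delta z_{i,t}=\delta_in_{i,t},\qquad n_{i,t}\in\mathbb Z^{d_i},\qquad t<k,$$
and $n_{i,t}\ne0$ is possible only for a missed packet.

Set $w_0=x_0$, $W_t=\|\Delta w_t\|+\|\Delta\eta_t\|$ and $\bar W=\sum_{t=k-L}^kW_t$. Given the channel outcomes before $k$, each copy separately has the original noise law. Quantization errors are bounded. Cauchy–Schwarz between the copies therefore shows that, for every constant $K_0$, there is a $K$ with
$$\mathbb E\Big[\exp\Big(K_0\sum_{t\in\mathcal T}W_t\Big)\,\Big|\,\text{channel outcomes before }k\Big]\le K^{|\mathcal T|}\tag{5}$$
for every finite set $\mathcal T$ of times at most $k$.

For $\mu\in\{a_1,\dots,a_M\}$, let $\Pi_\mu$ project onto the blocks with $a_i=\mu$. Define the subspace
$$V_\mu=\{C\phi:\ A\phi=\mu\phi,\ \Pi_\mu C\phi=C\phi\}.$$
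Every nonzero element of $V_\mu$ comes from a matched mode, so it has at least $\nu$ nonzero blocks.

**Lemma 2.** On $\Omega_k$,
$$\|\Delta x_k\|\le K(\|\Delta r_k\|+\bar W),\qquad \mathrm{dist}(\Pi_\mu\Delta r_k,V_\mu)\le K\bar W.\tag{6}$$
Moreover, there are scalars $\alpha_j,\alpha_{i,j}$, independent of the steps, such that the residuals
$$\tilde n_{i,t}=n_{i,t}+\sum_{j=1}^L(\alpha_j+\alpha_{i,j}\gamma_{i,t-j})n_{i,t-j}\tag{7}$$
satisfy, for all $t<k$ and all channel outcomes,
$$\delta\|\tilde n_{i,t}\|\le K\sum_{j=0}^LW_{t-j}.\tag{8}$$

*Proof.* Put $X_t=(\Delta x_t,\Delta r_t)$, $F=\mathrm{diag}\{A,D\}$ and $G=[\,C\ \ {-I}\,]$. On $\Omega_k$, for $k-L\le t<k$,
$$X_{t+1}=FX_t+(\Delta w_{t+1},0),\qquad GX_t=-\Delta\eta_t.$$
Hence $\|GF^jX_{k-L}\|\le K\bar W$ for $0\le j<L$, and $\|X_k-F^LX_{k-L}\|\le K\bar W$. Since $\chi(F)=0$, the common kernel $\mathcal V$ of these matrices $GF^j$ is $F$-invariant. It follows that $\mathrm{dist}(X_k,\mathcal V)\le K\bar W$.

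Let $(\xi,\zeta)\in\mathcal V$. Then $CA^j\xi=D^j\zeta$ for all $j\ge0$, so observability gives $\|\xi\|\le K\|\zeta\|$. Choose a polynomial $\psi$ with $\psi(D)=\Pi_\mu$, and put $\phi=\psi(A)\xi$. Then $CA^j\phi=\mu^j\Pi_\mu\zeta$ for all $j$. Observability gives $A\phi=\mu\phi$, so $\Pi_\mu\zeta=C\phi\in V_\mu$. This proves (6).

For (8), expand $\sum_{j=0}^L\chi_j\Delta z_{i,t-L+j}$ using (1) and (3), starting from time $t-L$. The terms in $\Delta x_{t-L}$ and $\Delta r_{i,t-L}$ vanish because $\chi(A)=0$ and $\chi(a_i)=0$. What remains is a fixed linear combination of noise differences from $[t-L,t]$, minus
$$\sum_{j=1}^L\chi_j\sum_{l=0}^{j-1}a_i^{j-l}\gamma_{i,t-L+l}\,\Delta z_{i,t-L+l}.$$
Move this sum to the left side. The left side becomes $\delta_i\tilde n_{i,t}$, and $\delta\le\delta_i$ gives (8). ∎

It suffices to control the error on the events $\Omega_k$.

**Lemma 3.** There is $c>0$ with the following property. Suppose that $p\le c$, $0<\beta\le2$ and
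$$\sup_{k\ge L}\mathbb E\big[\|\Pi_\mu\Delta r_k\|^\beta\mathbf 1_{\Omega_k}\big]<\infty\quad\text{whenever }V_\mu\ne\{0\}.\tag{9}$$
Then the eavesdropper has a possibly randomized estimator with $\sup_k\mathbb E\|x_k-\hat x_k\|^\beta<\infty$. If $\beta=2$, then $\sup_kJ_k<\infty$.

*Proof.* If $V_\mu=\{0\}$, the bound in (9) follows from (5) and (6). Thus it holds for every $\mu$, and $\mathbb E[\|\Delta x_k\|^\beta\mathbf 1_{\Omega_k}]$ is bounded.

For $k\geq L$, the eavesdropper can sample the second copy of $x_k$ from $\mathcal I_{k-1}$. Call it $\check x_k$, and put $\check x_k=0$ for $k<L$. At time $k$, take the least $j\ge0$ for which $k-jL<L$ or $\Omega_{k-jL}$ holds. Output $A^{jL}\check x_{k-jL}$. Its error is at most
$$K^j\Big(\|x_{k-jL}-\check x_{k-jL}\|+\sum_{t=k-jL+1}^k\|w_t\|\Big).$$
The $j$ rejected windows each contain a miss. This event has probability at most $(MLp)^j$, and it is independent of the displayed quantity and $\Omega_{k-jL}$ jointly. The $\beta$-th moment is therefore at most a time-independent multiple of $\sum_j(1+j)^2(Kp)^j$. This is finite for $p\le c$. For $\beta=2$, the conditional mean performs at least as well. ∎

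From now on fix $\mu$ with $V_\mu\ne\{0\}$. A *pattern* $\pi$ consists of a finite support $S\subset\{1,\dots,M\}\times\mathbb Z$ and, at each $(i,t)\in S$, a bit $\gamma_{i,t}$ and a nonzero vector $n_{i,t}\in\mathbb Z^{d_i}$. Set $n_{i,t}=0$ off $S$, and compute residuals by (7). The *size*, *cost* and *value* of $\pi$ are
$$m(\pi)=|S|,\qquad H(\pi)=\delta\sum_{(i,t)\in S}\|\tilde n_{i,t}\|,\qquad Y(\pi)=\delta\sum_t\mu^{k-t}\Pi_\mu\Gamma_tn_t.$$
None of these depends on $\theta$.

A *cluster* is a nonempty pattern whose consecutive occupied times differ by at most $L$. Every pattern splits uniquely into maximal clusters. Size, cost and value are additive over them.

Let $\theta\cdot Y$ denote $Y$ with block $i$ multiplied by $\theta_i$, and put
$$\rho_\theta(\pi)=\mathrm{dist}(\theta\cdot Y(\pi),V_\mu).$$
The packet differences before time $k$ form a random pattern $\pi^\circ$. By (3),
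$$\Pi_\mu\Delta r_k=\theta\cdot Y(\pi^\circ).\tag{10}$$
Call $\pi$ a *witness* if $\Omega_k$ holds, $\pi$ is a union of maximal clusters of $\pi^\circ$, and $\|Y(\pi)-Y(\pi^\circ)\|\le2$.

**Lemma 4.** Let $2\le\nu<\infty$ and $1/4\le u\le1$. Let $\mathcal P$ be any collection of patterns with a common support $S$ of size $m\ge1$. There is a constant $K_1\ge1$ such that
$$\Pr\{\mathcal P\text{ contains a witness}\}\le(K_1p)^m\sup_{\pi\in\mathcal P}e^{-H(\pi)-\rho_\theta(\pi)}.\tag{11}$$
Furthermore,
$$\sum_{\pi\in\mathcal P}e^{-uH(\pi)}\le(K\delta^{-d})^m,\tag{12}$$
and every pattern with nonzero value satisfies
$$\int_\Theta e^{-u\rho_\theta(\pi)}\,d\theta\le K\|Y(\pi)\|^{-(\nu-1)}.\tag{13}$$

*Proof.* A witness supported on $S$ requires all $m$ packets to be missed, which has probability at most $p^m$. Its residuals on $S$ agree with those of $\pi^\circ$, because distinct maximal clusters are more than $L$ apart. Let $\mathcal T$ be the union of $[k-L,k]$ and the intervals $[t-L,t]$ for $(i,t)\in S$. By (6), (8) and (10), any such witness satisfies
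$$H(\pi)+\rho_\theta(\pi)\le2B+K\sum_{t\in\mathcal T}W_t .$$
Since $|\mathcal T|\le(L+1)(m+1)$, Markov's inequality and (5) give (11).

For (12), fix the bits, which can be done in $2^m$ ways. Sum over the vectors $n_{i,t}$ from the latest to the earliest. By (7), each sum is bounded by one of the form $\sum_{n\in\mathbb Z^{d_i}}e^{-u\delta\|n+y\|}$. This is at most $K\delta^{-d}$, uniformly in $y$.

For (13), note that $V_\mu$ meets the span of any $\nu-1$ blocks only in zero. Hence there is $c_0>0$ such that
$$\mathrm{dist}(Z,V_\mu)\ge c_0\|Z\|\quad\text{if }Z\text{ has at most }\nu-1\text{ nonzero blocks}.\tag{14}$$
Write $Y=Y(\pi)$. Let $I'$ index its $\nu-1$ largest blocks, and let $s$ be the smallest of their norms. Splitting off these blocks gives
$$\rho_\theta(\pi)\ge c_0\|Y\|/\sqrt M-B\sqrt M\,s.$$
If $s\le c_0\|Y\|/(2BM)$, then $\rho_\theta(\pi)\ge c\|Y\|$ for all $\theta$, and (13) follows.

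Otherwise, fix the coordinates of $\theta$ outside $I'$. If two such parameters $\theta,\theta'$ both give distance at most $t$, then (14) yields $c_0s\|\theta-\theta'\|\le2t$. The set $\{\theta:\rho_\theta(\pi)\le t\}$ therefore has measure at most $K(t/\|Y\|)^{\nu-1}$. Integrating against $ue^{-ut}\,dt$ proves (13). ∎

### C. Confidentiality Analysis: Arbitrary Weights

We cannot simply sum over all patterns. Clusters in the remote past may cancel almost exactly, and no lower bound on the remainder is assumed. The next lemma keeps only the cancellations that affect the present value. Define
$$\omega(\pi)=(K_1p)^{m(\pi)}e^{-H(\pi)}.$$

**Lemma 5.** There are families $\mathcal P_0,\mathcal P_1,\dots$ of patterns, independent of $\theta$ and depending on $k$ only by translation, with the following properties.

(i) Every $\pi\in\mathcal P_j$ satisfies $\mu^j/2\le\|Y(\pi)\|\le2\mu^{j+1}$.

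(ii) On $\Omega_k$, either $\|Y(\pi^\circ)\|\le2$ or some $\mathcal P_j$ contains a witness.

(iii) If $1/4\le u\le1$ and $p^u\delta^{-d}\le c$, then
$$\sum_{\pi\in\mathcal P_j}\omega(\pi)^u\le\exp\big(K(j+1)p^u\delta^{-d}\big).\tag{15}$$

*Proof.* Define *trees* recursively. A cluster with nonzero value is a tree. An ordered pair of trees is a tree if the norms of their values are within a factor $3$ and the sum of their values is nonzero. This sum is the value of the new tree. The weight $\omega(\tau)$ of a tree is the product of the weights of its leaves, and its *level* is $\lfloor\log_\mu\|Y(\tau)\|\rfloor$.

Let $\mathcal P_j$ consist of the patterns that satisfy the bounds in (i) and whose maximal clusters can be arranged into trees with levels in $\{0,\dots,j\}$.

For (ii), start with the maximal clusters of $\pi^\circ$. Repeatedly join two trees whose norms are within a factor $3$, discarding anything of value zero, including initial clusters. The total value is preserved. When the process stops, the norms differ pairwise by factors greater than $3$.

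Discard the trees of norm less than $1$. Their norms sum to less than $3/2$. If nothing remains, then $\|Y(\pi^\circ)\|\le2$. Otherwise the remaining leaves form a witness. Its value has norm between $1/2$ and $3/2$ times that of the largest tree. It thus belongs to $\mathcal P_j$, where $j\geq0$ is the level of that tree.

For (iii), observe that moving a tree one step into the past multiplies its value by $\mu$ and preserves its weight. Each translation class therefore has exactly one member at each level. Let $Z_l$ be the sum of $\omega^u$ over translation classes of trees of depth at most $l$.

Up to translation, there are at most $(M(L+1))^m$ cluster supports of size $m$. By (12),
$$Z_0\le\sum_{m\ge1}(Kp^u\delta^{-d})^m\le Kp^u\delta^{-d}.$$
Two classes can be joined in at most $\kappa=1+2\log_\mu3$ relative positions. Hence
$$Z_{l+1}\le Z_0+\kappa Z_l^2.$$
Choose $c$ so that $4\kappa Z_0\le1$. Induction gives $Z_l\le2Z_0$ for all $l$.

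A pattern in $\mathcal P_j$ is determined by a set of distinct trees with levels in $\{0,\dots,j\}$. Its weight is the product of their weights. The sum in (15) is therefore at most
$$\prod_{\tau:\ 0\le\mathrm{level}(\tau)\le j}\big(1+\omega(\tau)^u\big)\le e^{2(j+1)Z_0}.\qquad∎$$

**Theorem 2.** Suppose that $\nu\ge2$. For each $\delta\in(0,1/3]$ and almost every $\theta\in\Theta$,
$$p^\star\ge\begin{cases}c\,(\delta^d/\Lambda)^{2/(\nu-1)},&\nu\in\{2,3\},\\ c\,\delta^d,&4\le\nu<\infty,\\ c,&\nu=\infty.\end{cases}\tag{16}$$
The last case holds for every $\theta$.

*Proof.* If $\nu=\infty$, condition (9) is empty and Lemma 3 applies. Otherwise fix $\mu$ with $V_\mu\ne\{0\}$. Lemma 5(i)–(ii) and (11), applied to single patterns, give
$$\mathbb E\big[\|Y(\pi^\circ)\|^2\mathbf 1_{\Omega_k}\big]\le4+K\Sigma(\theta),\qquad \Sigma(\theta)=\sum_{j\ge0}\mu^{2j}\sum_{\pi\in\mathcal P_j}\omega(\pi)e^{-\rho_\theta(\pi)}.$$
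By translation, $\Sigma(\theta)$ does not depend on $k$. In view of (10) and Lemma 3, it suffices to prove that it is finite almost everywhere.

For $1/4\le u\le1$ and $p^u\delta^{-d}\le c$, subadditivity of $t\mapsto t^u$, (13) and (15) yield
$$\int_\Theta\Sigma(\theta)^u\,d\theta\le K\sum_{j\ge0}\mu^{-(\nu-1-2u)j}\exp\big(K(j+1)p^u\delta^{-d}\big).\tag{17}$$
If $\nu\ge4$, take $u=1$. The series converges for $p=c\delta^d$ with $c$ small.

If $\nu\in\{2,3\}$, take
$$u=\frac{\nu-1}2-\frac1{4\Lambda}\in[1/4,1].$$
Then $\nu-1-2u=1/(2\Lambda)$, so (17) converges for $p=(c\delta^d/\Lambda)^{1/u}$ with $c$ small. Finally,
$$0\le\frac1u-\frac2{\nu-1}\le\frac2\Lambda,\qquad (\delta^d/\Lambda)^{2/\Lambda}\ge e^{-2d-2}.$$
This value of $p$ is therefore at least a constant multiple of $(\delta^d/\Lambda)^{2/(\nu-1)}$. Taking the union of the exceptional sets over the finitely many $\mu$ completes the proof. ∎

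**Corollary 1.** Suppose that (1) remains detectable after removal of any one sensor. Then $p^\star>0$ for every choice of weights $a_i>1$ and almost every step vector in $(0,\infty)^M$. For scalar sensors, without the redundancy assumption, almost every step vector has $p^\star=0$ if and only if $\nu=1$.

*Proof.* A matched mode seen by only one sensor would be unstable and unobservable after removal of that sensor. Redundancy therefore forces $\nu\ge2$. Whenever $\nu\ge2$, apply Theorem 2 with $\delta=1/l$ and $B=l^2$ for $l=3,4,\dots$. These boxes cover $(0,\infty)^M$.

If $\nu=1$ and the sensor $i$ seeing the mode is scalar, Theorem 1(i) applies with $h=\delta_i/(C_i\phi)$. ∎

### D. Integer Eigenvalues and the Critical Exponent

For integer $\mu$, a cancellation that is not exact leaves a remainder of controlled size. This allows us to sum over supports before accounting for packet values.

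**Theorem 3.** Suppose that $2\le\nu<\infty$ and that every matched mode has an integer eigenvalue. For each $\delta\in(0,1/3]$ and almost every $\theta\in\Theta$, the following hold.

(i) If $\nu\ge4$, then $p^\star\ge c\,\delta^{2d/(\nu-1)}/\Lambda$.

(ii) If $p\le c/\Lambda$, the eavesdropper has a possibly randomized estimator with
$$\lim_{R\to\infty}\sup_k\Pr\{\|x_k-\hat x_k\|>R\}=0.$$

*Proof.* Let $0<\beta\le\min\{2,3(\nu-1)/4\}$. We prove (9) for
$$p\le c\,\delta^{\beta d/(\nu-1)}/\Lambda,\tag{18}$$
with $c$ independent of $\beta$. Lemma 3 then gives (i) with $\beta=2$. With $\beta=1/(2\Lambda)$, the power of $\delta$ in (18) is at least $e^{-d/2}$, so Lemma 3 and Markov's inequality give (ii).

Suppose that $\Omega_k$ holds and $\mu^j\le\|Y(\pi^\circ)\|<\mu^{j+1}$ for some $j\ge0$. Order the maximal clusters in time, and delete the longest initial run with total value zero. The remaining clusters $\pi_1,\dots,\pi_N$ form a witness $\pi$ with the same value. Every partial sum $Y_l=Y(\pi_1)+\dots+Y(\pi_l)$, $l\ge1$, is nonzero.

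Let $k-s_l$ be the last occupied time of $\pi_l$. Since $\mu$ is an integer, $Y_l/(\delta\mu^{s_l})$ is a nonzero integer vector. Thus $\|Y_l\|\ge\delta\mu^{s_l}$.

Solving (7) forward bounds every vector $n_{i,t}$ in $\pi_l$ by $K^{m(\pi_l)}H(\pi_l)/\delta$ in norm. The cluster spans at most $Lm(\pi_l)$ steps, so
$$\|Y(\pi_l)\|\le\mu^{s_l}K^{m(\pi_l)}H(\pi_l)\le\|Y_l\|\,K^{m(\pi_l)}H(\pi_l)/\delta.$$
Using $Y_{l-1}=Y_l-Y(\pi_l)$ repeatedly gives
$$\delta\mu^{s_1}\le\|Y_1\|\le\mu^{j+1}\prod_{l=2}^N\big(1+K^{m(\pi_l)}H(\pi_l)/\delta\big).$$
Let $S$ be the support of $\pi$, let $m=|S|$, and let $k-T(S)$ be its earliest time. Then $T(S)\le s_1+Lm$. Taking logarithms above yields
$$T(S)\le j+K_2\big(m\Lambda+H(\pi)\big)\tag{19}$$
for a constant $K_2$.

Let $\mathcal P_{S,j}$ contain the patterns with support $S$ that satisfy (19) and $\mu^j\le\|Y(\pi)\|<\mu^{j+1}$. By (11), $\mathbb E[\|Y(\pi^\circ)\|^\beta\mathbf 1_{\Omega_k}]\le1+K\Sigma_\beta(\theta)$, where
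$$\Sigma_\beta(\theta)=\sum_{j\ge0}\mu^{\beta j}\sum_S(K_1p)^{|S|}\sup_{\pi\in\mathcal P_{S,j}}e^{-H(\pi)-\rho_\theta(\pi)}.$$
Here $S$ ranges over nonempty supports at integer times less than $k$, and an empty supremum is zero. Again, the sum is independent of $k$.

Put
$$\epsilon=\frac1\Lambda\min\Big\{\frac18,\frac1{2K_2}\Big\},\qquad \lambda=\frac\beta{\nu-1}+\frac1{4\Lambda}\le1.$$
By (19), the supremum is at most
$$e^{\epsilon(j-T(S))+m/2}\Big(\sum_{\pi\in\mathcal P_{S,j}}e^{-(H(\pi)+\rho_\theta(\pi))/2}\Big)^\lambda.$$
Jensen's inequality, (12) and (13) bound its integral over $\Theta$ by
$$e^{\epsilon(j-T(S))}(K\delta^{-\lambda d})^m\mu^{-\lambda(\nu-1)j}.$$
At most $(Mt)^m/m!$ supports of size $m$ have $T(S)\le t$. Consequently,
$$\sum_{|S|=m}e^{-\epsilon T(S)}\le\int_0^\infty\epsilon e^{-\epsilon t}\frac{(Mt)^m}{m!}\,dt=(M/\epsilon)^m.$$
Since $\mu\ge2$ and $\delta^{-\lambda d}=e^{d/4}\delta^{-\beta d/(\nu-1)}$, we obtain
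$$\int_\Theta\Sigma_\beta(\theta)\,d\theta\le\sum_{j\ge0}\big(e^{1/8}2^{-1/4}\big)^{j/\Lambda}\ \sum_{m\ge1}\big(Kp\Lambda\delta^{-\beta d/(\nu-1)}\big)^m.$$
Both series converge under (18). Thus $\Sigma_\beta$ is finite almost everywhere, and (10) gives (9). As $\Sigma_\beta$ increases with $p$, one exceptional set serves for all $p$ in (18). ∎

**Corollary 2.** Let all sensors be scalar and $2\le\nu<\infty$. Suppose that $\nu\le3$, or that all matched eigenvalues are integers. For each $\delta\in(0,1/3]$ and almost every $\theta\in\Theta$,
$$\frac{c\,\delta^{2/(\nu-1)}}{\ln^2(1/\delta)}\le p^\star\le K\delta^{2/(\nu-1)}.\tag{20}$$
The upper bound holds for every $\theta$ and every finite $\nu\geq2$, with no condition on the eigenvalues.

*Proof.* Theorems 2 and 3 with $d=1$ give the lower bound. For the upper bound, choose a matched mode with $|I(\phi)|=\nu$ and put $h=\delta_i/(C_i\phi)$ for one $i\in I(\phi)$. Then $b\le\nu-1$ in Theorem 1. ∎

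## IV. An Illustrative Example

Consider two sensors observing the same scalar state:
$$x_{k+1}=2x_k+w_{k+1},\qquad y_{i,k}=x_k+v_{i,k},\qquad a_1=a_2=2.$$
Each sensor applies a quantized form of the state-secrecy code [2] to its measurement. Here $\nu=2$, and the open-loop error has order $4^k$.

By Theorem 1 and its proof, the eavesdropper's MSE is at least $c'4^k$, for every $p>0$, in each of these cases:

- it listens to only one sensor;
- it listens to both, but the quantizers are removed;
- it listens to both and uses an affine estimator;
- it listens to both, and $\delta_1/\delta_2$ is rational.

Nevertheless, for almost every $(\delta_1,\delta_2)$, the optimal eavesdropper listening to both sensors has bounded MSE for all sufficiently small $p>0$. This remains true with lossless user channels, when the eavesdropper misses infinitely many packets that the user receives. Quantization, which degrades each measurement, is what makes the leak possible.

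With $M\ge2$ such sensors, Corollary 2 gives $p^\star=\delta^{2/(M-1)}$ up to logarithmic factors for almost every $\theta$. Two sensors give order $\delta^2$, three give $\delta$, and five give $\sqrt\delta$. By Theorem 3(ii), two sensors already permit an error bounded in probability when $p\le c/\ln(1/\delta)$.

The words "almost every" cannot be replaced by "every irrational ratio."

**Corollary 3.** In the two-sensor example, let $N_k$ count the ones among the first $k$ binary digits of the fractional part of $\vartheta=\delta_1/\delta_2$. If $\liminf_kN_k/k=0$, then $p^\star=0$.

*Proof.* Apply Lemma 1 with $\phi=1$ and $h=\delta_1$. Take $n_{1,0}=1$ and $n_{1,t}=0$ afterwards. Take $n_{2,0}=\lfloor\vartheta\rfloor$, and let $n_{2,t}$ be the $t$-th binary digit.

Then $g_{1,t}=0$ and $g_{2,t}=-\delta_2f_t$, where $f_t$ is the fractional part of $2^t\vartheta$. Summing $n_{2,t}=2f_{t-1}-f_t$ gives
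$$\sum_{t\le k}f_t^2\le\sum_{t\le k}f_t\le N_k+2.$$
Also $m_k\le N_k+2$. By (4), $J_k\ge4^k(c')^{N_k+1}$, which is unbounded under the hypothesis for every $p>0$. ∎

The hypothesis holds on a residual set of ratios, because any finite digit string can be continued by an arbitrarily long block of zeros. The step pairs with $p^\star=0$ thus form a residual set of measure zero.

Corollary 3 also explains why explicit leaking ratios are hard to certify. Proving $p^\star>0$ at $\vartheta=\sqrt2$ would show that the ones in its binary expansion have positive lower density. To our knowledge this is open; the bound in [11] has order $\sqrt k$.

## V. Conclusions

When the weights match an unstable mode, the PPM of [1] forces the MSE of every affine estimator to diverge. With redundant sensors and almost any steps, no weights extend this guarantee to all estimators at all positive miss probabilities. For scalar sensors, choosing the steps commensurate with a matched mode restores it.

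The upper bounds on the error assume exact knowledge of the model and make no claim of computational efficiency. We have not determined the critical exponent for vector packets, or for $\nu\ge4$ with noninteger matched eigenvalues. In the latter case, for scalar sensors and almost all steps, our results place $p^\star$ between $c\delta$ and $K\delta^{2/(\nu-1)}$.
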